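# NEAR-OPTIMAL DIVERSE SUBSETS IN EVERY EUCLIDEAN DIMENSION: LOCAL SEARCH FOR SCALE-INTEGRATED MAXIMUM DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) constructed a diversity measure $\mathrm{Div}_\mu$ that satisfies the three axioms of Mironov & Prokhorenkova (2025) and can be evaluated efficiently. For choosing the most diverse $k$ out of $n$ objects, they proved NP-hardness and proposed local improvement, with no guarantee on the result. **We prove that on Euclidean data, local improvement with bounded exchanges is nearly optimal in every dimension.** Suppose the dissimilarity is $|x-y|^\alpha$ with $0<\alpha<2$. Any collection that cannot be improved by exchanging at most $b$ objects attains a $1-\varepsilon$ fraction of the optimum. The constant $b$ is very large, but it depends only on $\alpha$ and $\varepsilon$, and not on $n$, $k$, the dimension or the scale distribution $\mu$. For the default $\mu$, and for maximum diversity at a single scale, this gives a deterministic polynomial-time approximation scheme. Under the Exponential Time Hypothesis the range of $\alpha$ is sharp: whatever $\mu$ is, no such scheme exists for squared Euclidean or $\ell_1$ distances. Single replacements still guarantee a quarter of the optimum on all dissimilarities of negative type.

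## 1 INTRODUCTION

A diversity measure is used to compare collections and to build them. Mironov & Prokhorenkova (2025) examined existing measures in both roles and derived three axioms from their failures: *monotonicity*, *uniqueness* and *continuity*. Anonymous (2026) showed that these axioms are compatible with efficient evaluation. On dissimilarities of negative type, their measure $\mathrm{Div}_\mu$ is the maximum diversity of Leinster & Meckes (2016), averaged over a distribution $\mu$ of scales.

Building a collection is harder. Exact selection of a most diverse subset is NP-hard, and Anonymous (2026) turn to local replacements without bounding how far from the optimum these can stop. The dimension matters here. Objects are usually learned embeddings, so a guarantee that deteriorates with the dimension says little about them.

**Problem.** Given $n$ objects in a space of unrestricted dimension, can we find in polynomial time $k$ of them whose diversity is within a factor $1-\varepsilon$ of the maximum? Does local search find them?

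The answer depends on the geometry.

(i) For dissimilarities $|x-y|^\alpha$ with $0<\alpha<2$, and for every $\mu$, each local optimum under exchanges of $b(\alpha,\varepsilon)$ objects is $(1-\varepsilon)$-optimal (Theorem 8). Whenever $\mathrm{Div}_\mu$ can be evaluated efficiently, local search is a polynomial-time approximation scheme, or PTAS (Corollary 9).

(ii) For all dissimilarities of negative type, which is the case $\alpha=2$, each local optimum under single replacements is $1/4$-optimal (Proposition 10).

(iii) At $\alpha=2$ there is no PTAS for any $\mu$, unless the Exponential Time Hypothesis (ETH) fails. This already holds for multiples of Hamming distance (Theorem 11).

Euclidean, squared Euclidean and $\ell_1$ distances are thus equally easy for evaluation, but under ETH they differ for selection.

**How the proof works** We compare the current collection $S$ with an optimal collection $T$. We cut $S\cup T$ into cells of bounded size and replace $S$ by $T$ inside a few random cells. If the cells did not interact, the gains from the individual cells would add up to the whole gap between $S$ and $T$.

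In high dimension the cells do interact, because distant points can be numerous enough to account for most of the total similarity. We show that the long-range interaction is positive semidefinite up to a small error, so it can only help the exchange. The short-range interaction can be kept inside cells of bounded size. Both statements hold because a Gaussian decays faster than $e^{-|x-y|^\alpha}$ when $\alpha<2$.

One exchange must also serve all scales at once. We adapt the cells to the local growth of the point set, which handles every scale at which the diversity is comparable to $k$. At coarser scales the diversity is carried by a small reserve of objects, which we protect separately.

**Paper organization** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 construct the partition and the reserves. Section 6 states the main theorem, Section 7 treats $\alpha=2$, and Section 8 discusses limitations. All proofs are in the appendices.

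## 2 RELATED WORK

Ban et al. (2026) give another measure that satisfies the three axioms on Euclidean inputs. It is submodular, so greedy selection achieves the factor $1-1/e$ up to evaluation error (Nemhauser et al., 1978). Emmerich et al. (2026) prove that subset selection for the related Solow–Polasky diversity is NP-hard in the plane. We know of no earlier approximation scheme in unbounded dimension for any published measure satisfying the axioms, or for maximum diversity at one scale.

The closest algorithmic result is due to Cevallos et al. (2017). They show that local search gives a PTAS for the sum of pairwise distances on all inputs of negative type, and our use of convexity follows theirs. That objective violates uniqueness. Theorem 11 shows that, under ETH, their result does not extend to $\mathrm{Div}_\mu$ on the same class of inputs.

Partitioning the union of a local and a global optimum is an established way to analyze local search in the plane or in fixed dimension (Mustafa & Ray, 2010; Chan & Har-Peled, 2012; Cohen-Addad et al., 2019; Friggstad et al., 2019). Our partition is built from correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002). Playing Gaussian decay against volume growth is also the idea behind the exactness criterion of Guentner & Kaminker (2004) in geometric group theory.

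The hardness proof starts from a theorem of Dinur & Manurangsi (2018) and uses a row-and-column encoding in the style of Marx (2007). It places the constraints on homology covers of graphs, whose embeddings in $\ell_1$ are due to Arzhantseva et al. (2012) and Ostrovskii (2012).

## 3 SETTING

**Definition 1** (Dissimilarities). Let $0<\alpha\le2$. A dissimilarity is *$\alpha$-Euclidean* if the objects have locations in a Euclidean space, of any dimension, such that $d(x,y)=|x-y|^\alpha$. Different objects may share a location.

By Schoenberg (1938), the finite $2$-Euclidean dissimilarities are exactly those of negative type, which include $\ell_1$ distances. Moreover, for all $0<\alpha\le2$ and $\theta>0$, the matrix $Z=Z_\theta=(e^{-\theta d(x,y)})$ is positive semidefinite.

With $\theta$ understood, write

$$\langle w,w'\rangle=w^\top Zw',\qquad \|w\|^2=\langle w,w\rangle,\qquad Q(w)=2\,\mathbf 1^\top w-\|w\|^2 .$$

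For a finite set $U$ of objects and a probability measure $\mu$ on $(0,\infty)$, define

$$F_\theta(U)=\max\{Q(w): w\ge0,\ \operatorname{supp}w\subseteq U\},\qquad \mathrm{Div}_\mu(U)=\int_0^\infty F_\theta(U)\,\mu(d\theta). \tag{1}$$

For nonempty $U$, optimizing the total mass of $w$ shows that $F_\theta(U)=1/\min_p\|p\|^2$, where $p$ ranges over probability vectors on $U$. This is maximum diversity, and it lies in $[1,|U|]$.

On these inputs (1) is the measure of Anonymous (2026, Corollary 8). It satisfies the three axioms when $\mu$ has unbounded support, and the default choice is $\mu(d\theta)=2(1+\theta)^{-3}d\theta$. We allow every $\mu$, including a point mass.

We call a maximizer in (1) a vector of *optimal weights*, and write $w_C$ for the restriction of a vector $w$ to a set $C$.

**Lemma 2** (Basic properties). *Let $0<\alpha\le2$, and let $u$ be optimal weights for a nonempty set $U$ at scale $\theta$.*

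*(i) For $x\in U$ we have $(Zu)_x\ge1$, with equality if $u_x>0$. Hence $u_x\le 1$ and $\sum_xu_x^2\le\|u\|^2=\mathbf 1^\top u=F_\theta(U)$. Also $\|u_C\|^2\le\mathbf 1^\top u_C$ for every $C$.*

*(ii) $F_\theta(U)$ is nondecreasing and subadditive in $U$. It is nondecreasing in $\theta$, continuous in $\theta$ and in the locations, and tends to $1$ as $\theta\to0$.*

*(iii) If $1\le k\le|U|$, some $k$-subset $U'$ has $\mathrm{Div}_\mu(U')\ge (k/|U|)\,\mathrm{Div}_\mu(U)$.*

*(iv) Every location $y$ satisfies $\sum_xu_xe^{-4\theta d(x,y)}\le1$.*

**Definition 3** (Exchanges). A *$b$-neighbor* of a $k$-set $S$ is a $k$-set $S'$ with $|S'\setminus S|\le b$. The set $S$ is *$b$-locally optimal* in a pool of objects if no $b$-neighbor in the pool has larger $\mathrm{Div}_\mu$.

Throughout, $S$ and $T$ are $k$-sets with optimal weights $u$ and $v$ at scale $\theta$. We put

$$\delta=v-u,\qquad w=u+v,\qquad \Phi_\theta=F_\theta(S)+F_\theta(T),\qquad L(\xi)=2\,\xi^\top(\mathbf 1-Zu).$$

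Then

$$Q(u+\xi)=F_\theta(S)+L(\xi)-\|\xi\|^2,\qquad \|w\|^2\le2\Phi_\theta. \tag{2}$$

## 4 STEP 1: ONE PARTITION FOR ALL SCALES

By (2), exchanging $S$ for $T$ inside a cell $C$ gains at least $L(\delta_C)-\|\delta_C\|^2$. Exchanging everything gains $L(\delta)-\|\delta\|^2$. Since $L$ is linear, we want a partition for which $\sum_C\|\delta_C\|^2$ is not much larger than $\|\delta\|^2$.

We assign each point a radius $r(x)$ at which the set around it starts to grow quickly, and cut at that radius.

**Lemma 4** (Partition). *Let $0<\alpha<2$, $A>0$ and $0<\varepsilon<1$. There is an integer $B\ge e^A$, depending only on these parameters, with the following property. Every finite Euclidean set $V$ of at least $e^A$ distinct points admits a function $r:V\to(0,\infty)$ and a random partition into cells of size at most $B$ such that:*

*(a) for each $x$ there is an integer $j\ge1$ with at least $\exp(Aj^\alpha)$ points of $V$ within distance $j\,r(x)$ of $x$;*

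*(b) points $x,y$ lie in different cells with probability at most $\varepsilon+2|x-y|/\min\{r(x),r(y)\}$.*

This partition controls all pairs outside one band of distances. Denote the similarity carried by a band by

$$I_\theta(a,a')=\sum_{x,y:\ a<\theta d(x,y)\le a'}w_xw_yZ_{xy}.$$

**Proposition 5** (Decoupling). *Let $0<\alpha<2$, $0<\varepsilon<1$ and $a\ge1$. There are an integer $B$ and a number $a_1>a$, depending only on these parameters, such that the following holds. If the objects of $S\cup T$ have distinct locations, then $S\cup T$ has a random partition into cells of size at most $B$ that satisfies*

$$\mathbb E\sum_C\|\delta_C\|^2\le\|\delta\|^2+14\varepsilon\,\Phi_\theta+I_\theta(a,a_1)$$

*simultaneously for all $\theta$ with $k/\Phi_\theta\le a$.*

The band term will disappear when we average over many disjoint bands. Both results are proved in Appendix B.

## 5 STEP 2: RESERVES FOR THE COARSE SCALES

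Proposition 5 does not cover scales at which the diversity is much smaller than $k$. These scales may carry most of the integral, so they cannot be discarded. However, a single small subset represents all of them.

**Lemma 6** (Reserve). *Let $0<\kappa<1$ and $\Lambda>0$. Every finite nonempty $U$ has a subset $R$ with $|R|\le9\Lambda/\kappa^2$ such that $F_\theta(R)\ge(1-\kappa)F_\theta(U)$ whenever $F_\theta(U)\le\Lambda$.*

We need more than a good value for the reserve. An exchange recovers only about a $1/k$ share of the gap, so the losses from removing *individual* objects must have a small sum.

**Lemma 7** (Cheap removal). *Let $0<\alpha<2$ and $0<\zeta<1$. There is $\kappa=\kappa(\alpha,\zeta)\in(0,1)$ such that the following holds whenever $R\subseteq S$ and $F_\theta(R)\ge(1-\kappa)F_\theta(S)$. For each $x\in S$ one can choose either $g_x=-u_xe_x$ or $g_x=u_x(e_{\pi(x)}-e_x)$ with $\pi(x)\in R$, so that*

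$$\sum_{x\in S}L(g_x)\ge-2\zeta F_\theta(S),\qquad \sum_{x\in S}\|g_x\|^2\le5\zeta F_\theta(S).$$

Here $e_x$ is a coordinate vector, so the weight of $x$ is either dropped or handed to the reserve. The proofs are in Appendix C.

## 6 MAXIMIZING THE MEASURE

### 6.1 Local optima are nearly global

**Theorem 8** (Exchange inequality). *For every $0<\alpha<2$ and $0<\varepsilon<1$ there is an integer $b=b(\alpha,\varepsilon)$ with the following property. Let $\mu$ be any probability measure on $(0,\infty)$, and let $S,T$ be $k$-sets of objects with an $\alpha$-Euclidean dissimilarity on $S\cup T$. Then $S$ has a $b$-neighbor $S'\subseteq S\cup T$ with*

$$\mathrm{Div}_\mu(S')-\mathrm{Div}_\mu(S)\ \ge\ \frac{(1-\varepsilon)\,\mathrm{Div}_\mu(T)-\mathrm{Div}_\mu(S)}{k}. \tag{3}$$

*In particular, every $b$-locally optimal $k$-set in an $\alpha$-Euclidean pool attains at least $1-\varepsilon$ times the diversity of every other $k$-set in the pool.*

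The proof, in Appendix D, exchanges a bounded number of random cells. It keeps the reserve of $S$ and occasionally inserts objects from the reserve of $T$. The partition and the reserves appear only in the analysis.

### 6.2 A polynomial-time approximation scheme

Call $\mathrm{Div}_\mu$ *efficiently evaluable* if it can be computed to additive accuracy $\eta$ in time polynomial in the input length and $1/\eta$. For the default $\mu$ and a rational dissimilarity matrix, this is Theorem 6 of Anonymous (2026). Their Lipschitz bound, equation (16), extends it to rational coordinates with rational $\alpha$. For a point mass at a rational scale, evaluation is one convex quadratic program.

**Corollary 9** (Approximation scheme). *Fix $0<\alpha<2$, $0<\varepsilon<1$ and an efficiently evaluable $\mathrm{Div}_\mu$. Given $k$ and an $\alpha$-Euclidean pool of $n\ge k$ objects, deterministic local search finds in polynomial time a $k$-set with at least $1-\varepsilon$ times the maximum diversity. The degree of the polynomial does not depend on $k$ or on the dimension.*

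The corollary covers Euclidean distance, and also $d^\gamma$ for every $d$ of negative type and every fixed $0<\gamma<1$.

## 7 THE THRESHOLD $\alpha=2$

At $\alpha=2$ a constant factor survives, and the one-object replacements considered by Anonymous (2026) achieve it.

**Proposition 10** (Single replacements). *For every $\mu$ and every dissimilarity of negative type, inequality (3) holds with $b=1$ and with $1/4$ in place of $1-\varepsilon$.*

Under ETH, no polynomial-time algorithm can push this factor arbitrarily close to one.

**Theorem 11** (Hardness). *For every probability measure $\mu$ on $(0,\infty)$ there is $\varepsilon_0>0$ such that the following holds under ETH. No deterministic polynomial-time algorithm, given $k$ and a pool, always finds a $k$-set with at least $1-\varepsilon_0$ times the maximum of $\mathrm{Div}_\mu$. This remains true when the objects are binary vectors, of unrestricted length, and $d$ is a rational multiple of Hamming distance.*

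Such a dissimilarity is both an $\ell_1$ distance and a squared Euclidean distance. The reduction uses subsets of the hypercube that grow slowly enough for every object to keep a large weight, yet cannot be cut cheaply into small pieces. Both proofs are in Appendix E.

## 8 DISCUSSION

**Choice of distance** The axioms hold equally well for $d$ and for $\sqrt d$, and on inputs of negative type both lead to convex quadratic programs. Our results give a reason to prefer $\sqrt d$ when the measure will be optimized. For example, the square root of cosine dissimilarity falls under Theorem 8.

**Limitations** The value of $b(\alpha,\varepsilon)$ produced by the proof is astronomically large, so Corollary 9 is not a practical algorithm. We report no experiments. The lower bound assumes ETH rather than $\mathsf P\ne\mathsf{NP}$. The true growth of $b$ and the best approximation factor at $\alpha=2$ remain open.

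## 9 CONCLUSION

For dissimilarities $|x-y|^\alpha$ with $\alpha<2$, exchanges of bounded size bring $\mathrm{Div}_\mu$ arbitrarily close to its maximum, uniformly over dimensions and scale distributions. Under ETH, no approximation scheme exists at $\alpha=2$. For the default $\mu$, and assuming ETH, this determines the exponents $0<\alpha\le2$ for which diverse subset selection has a PTAS.

## A BASIC PROPERTIES

*Proof of Lemma 2.* The first claim of (i) is the first-order optimality condition for (1). The others follow because $Z$ has nonnegative entries and unit diagonal. In particular, $\|u_C\|^2\le\langle u_C,u\rangle=\mathbf 1^\top u_C$.

For (ii), subadditivity follows from $Q(w_1+w_2)\le Q(w_1)+Q(w_2)$ for $w_1,w_2\ge0$. The remaining claims follow from $F_\theta(U)=1/\min_p\|p\|^2$.

For (iii), let $U'$ be a uniformly random $k$-subset and put $\rho=k/|U|$. Each object belongs to $U'$ with probability $\rho$, and each pair with probability at most $\rho$. Thus $\mathbb E\,Q(u_{U'})\ge2\rho F_\theta(U)-\rho F_\theta(U)$ at every scale. Now integrate.

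Part (iv) is the classical argument for Ugaheri's maximum principle in potential theory. Let $x^*$ be a point of $\operatorname{supp}u$ nearest to $y$. Every $x\in\operatorname{supp}u$ has $|x-x^*|\le2|x-y|$, so $d(x,x^*)\le4d(x,y)$. The sum is therefore at most $(Zu)_{x^*}=1$. □

**The short-range part of the similarity** Let $0<\alpha<2$. The function $s\mapsto\exp(-s^{\alpha/2})$ is completely monotone and tends to zero. By Bernstein's theorem there is a probability measure $\nu$ on $(0,\infty)$ with

$$e^{-\sigma}=\int\exp(-t\sigma^{2/\alpha})\,\nu(dt)\qquad(\sigma\ge0).$$

Its support is unbounded, because $\exp(-s^{\alpha/2})$ has infinite slope at zero. For $\tau>0$ define

$$K^\tau_{xy}=\int_{[\tau,\infty)}\exp\big(-t\,\theta^{2/\alpha}|x-y|^2\big)\,\nu(dt).$$

Gaussian kernel matrices are positive semidefinite. Hence, writing $\sigma=\theta d(x,y)$,

$$0\preceq K^\tau\preceq Z,\qquad Z_{xy}-\nu((0,\tau))\le K^\tau_{xy}\le Z_{xy},\qquad 0\le K^\tau_{xy}\le\nu([\tau,\infty))\,e^{-\tau\sigma^{2/\alpha}}. \tag{4}$$

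For distinct locations the Gaussian matrices, and therefore $Z$, are positive definite. The optimal weights are then unique and continuous in $\theta$, so all integrands below are measurable.

## B THE PARTITION AND DECOUPLING

*Proof of Lemma 4.*

**A partition at one radius** Fix $s>0$. Let $f_x$ be the density of the normal distribution $N(x,s^2I)$, and let $G_x=\{(z,t):0<t<f_x(z)\}$. Draw independent uniform samples from $\bigcup_{x\in V}G_x$. Assign to each $x$ the first sample that falls in $G_x$, and group points with the same sample.

Two points are grouped exactly when the first sample in $G_x\cup G_y$ lies in $G_x\cap G_y$. This has probability $m/(2-m)$, where $m=\int\min(f_x,f_y)$. We have $m\le\int\sqrt{f_xf_y}=e^{-|x-y|^2/(8s^2)}$, and Pinsker's inequality gives $1-m\le|x-y|/(2s)$. Therefore

$$\Pr[x,y\text{ separated}]\le|x-y|/s,\qquad \Pr[x,y\text{ together}]\le e^{-|x-y|^2/(8s^2)}. \tag{5}$$

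**The local radius** For each integer $j\ge1$ with $\exp(Aj^\alpha)\le|V|$, let $r_j(x)$ be the least radius of a closed ball about $x$ containing at least $\exp(Aj^\alpha)$ points of $V$. Put

$$r(x)=\min_j r_j(x)/j.$$

Each $r_j$ is positive and $1$-Lipschitz, so the same is true of $r$. The minimizing $j$ gives (a). Moreover, for every $j\ge1$, the open ball of radius $j\,r(x)$ about $x$ contains fewer than $\exp(Aj^\alpha)$ points.

**Combining radii** Draw $t$ uniformly from $[0,1]$ and give $x$ the level $\ell(x)=\lceil\log r(x)+t\rceil$. Partition the points of level $\ell$ as above with $s=e^\ell$. Then $r(x)\le s\le e^2r(x)$ for each of these points.

Two points have different levels with probability at most

$$|\log r(x)-\log r(y)|\le\frac{|x-y|}{\min\{r(x),r(y)\}}.$$

By (5), they are separated with probability at most twice the right side. Grouping the points $y$ by the condition $(j-1)r(x)\le|x-y|<j\,r(x)$, we also see that the cell of $x$ has expected size at most

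$$B_0=\sum_{j\ge1}\exp\Big(Aj^\alpha-\frac{(j-1)^2}{8e^4}\Big).$$

This is finite because $\alpha<2$. Put $B=\lceil B_0/\varepsilon\rceil\ge e^A$, and break every cell larger than $B$ into singletons. By Markov's inequality this affects a given point with probability at most $\varepsilon$, which proves (b). □

*Proof of Proposition 5.* Choose the constants in the following order.

1. Take $A$ with $2(8a/A)^{1/\alpha}\le\varepsilon$ and $ae^{-A/2}\le\varepsilon^2$, and take $B$ from Lemma 4.
2. Take $\tau>0$ with $\nu((0,\tau))\le\varepsilon e^{-a}$.
3. Take $a_1>a$ with $e^{-a_1}\le\varepsilon/B$ and $\exp(-\tau\sigma^{2/\alpha})\le\varepsilon e^{-\sigma}$ for all $\sigma>a_1$. This is possible because $2/\alpha>1$.

Let $V=S\cup T$. If $|V|\le B$, use a single cell. Otherwise use Lemma 4, and let $P_{xy}$ be the probability that $x$ and $y$ share a cell. The partition does not depend on $\theta$.

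Fix $\theta$ with $k\le a\Phi_\theta$, and write $K=K^\tau$. Since $K\preceq Z$ and $|\delta_x|\le w_x$,

$$\mathbb E\sum_C\|\delta_C\|^2-\|\delta\|^2\le\sum_{x,y}\delta_x\delta_y(Z_{xy}P_{xy}-K_{xy})\le\sum_{x,y}w_xw_y\,|Z_{xy}P_{xy}-K_{xy}|. \tag{6}$$

The absolute value is always at most $Z_{xy}$. We bound the last sum over four classes of pairs.

**Pairs with a crowded endpoint** Call $x$ *crowded* if $\theta r(x)^\alpha\le A/8$, and let $Y$ be the set of crowded points. By Lemma 4(a), each $x\in Y$ has some $j\ge1$ with

$$\sum_{y\in V}e^{-4\theta d(x,y)}\ge\exp\big(Aj^\alpha-4\theta j^\alpha r(x)^\alpha\big)\ge e^{A/2}.$$

Multiply by $u_x$, sum over $Y$, and apply Lemma 2(iv). This gives $\mathbf 1^\top u_Y\le2ke^{-A/2}\le2\varepsilon^2\Phi_\theta$, and the same bound holds for $v$. Lemma 2(i) then gives $\|w_Y\|\le2\varepsilon\sqrt{2\Phi_\theta}$. These pairs contribute at most $2\langle w_Y,w\rangle\le8\varepsilon\Phi_\theta$.

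**Other pairs with $\theta d(x,y)\le a$** Here $|x-y|/\min\{r(x),r(y)\}\le(8a/A)^{1/\alpha}$, so $P_{xy}\ge1-2\varepsilon$. By (4), $K_{xy}\ge(1-\varepsilon)Z_{xy}$. The absolute value in (6) is at most $2\varepsilon Z_{xy}$.

**Other pairs with $\theta d(x,y)>a_1$** The absolute value is at most $Z_{xy}P_{xy}+K_{xy}\le(\varepsilon/B)P_{xy}+\varepsilon Z_{xy}$. The symmetric matrix $P$ has row sums at most $B$, so $w^\top Pw\le B\sum_xw_x^2\le B\|w\|^2$. This class and the previous one together contribute at most $3\varepsilon\|w\|^2\le6\varepsilon\Phi_\theta$.

**The remaining pairs** These contribute at most $I_\theta(a,a_1)$. □

## C THE RESERVES

*Proof of Lemma 6.* If $\Lambda<1$, take $R=\emptyset$. Otherwise put $\lambda_j=(1+\kappa/2)^j$ and let $R_0$ consist of one object of $U$.

For each $j\ge1$ such that $\lambda_j\le\Lambda$ and $F_\theta(U)=\lambda_j$ has a solution, let $\theta_j$ be the least solution. We apply Maurey's sampling argument. Draw $m_j=\lceil2\lambda_j/\kappa\rceil$ independent objects from an optimal probability vector at scale $\theta_j$. Their empirical distribution $\hat p$ satisfies

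$$\mathbb E\|\hat p\|^2\le\frac1{\lambda_j}+\frac1{m_j}\le\frac{1+\kappa/2}{\lambda_j}.$$

So some set $R_j$ of at most $3\lambda_j/\kappa$ objects has $F_{\theta_j}(R_j)\ge\lambda_j/(1+\kappa/2)$. The union $R$ of all these sets, including $R_0$, has size at most $(3\Lambda/\kappa)(1+2/\kappa)\le9\Lambda/\kappa^2$.

Suppose $F_\theta(U)\le\Lambda$, and take $j$ with $\lambda_j\le F_\theta(U)<\lambda_{j+1}$. If $j\ge1$, then $\theta_j$ exists and $\theta_j\le\theta$ by Lemma 2(ii). In all cases,

$$F_\theta(R)\ge\frac{\lambda_j}{1+\kappa/2}\ge\frac{F_\theta(U)}{(1+\kappa/2)^2}\ge(1-\kappa)F_\theta(U).\qquad\square$$

*Proof of Lemma 7.* Choose $\tau$ so large that $\exp(-\tau\sigma^{2/\alpha})\le\zeta e^{-\sigma}$ for all $\sigma\ge\zeta$. Put $c=\nu([\tau,\infty))>0$ and $\kappa=c\zeta^2/3$.

Write $f=F_\theta(S)$, and let $z$ be optimal weights for $R$. Since $L(u)=0$, equation (2) gives

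$$\|z-u\|^2+2z^\top(Zu-\mathbf 1)=f-Q(z)\le\kappa f.$$

Both terms on the left are nonnegative. Let $R'=\{y\in R:(Zu)_y\le1+\zeta\}$ and $z'=z_{R'}$. The weight of $z$ outside $R'$ is at most $\kappa f/(2\zeta)$. By Lemma 2(i), this also bounds $\|z-z'\|^2$. Hence

$$\|u-z'\|^2\le2\kappa f+\kappa f/\zeta\le3\kappa f/\zeta=c\zeta f. \tag{7}$$

Let $Y$ be the set of $x\in S$ with $\theta d(x,y)>\zeta$ for all $y\in R'$. For $x\notin Y$, choose $\pi(x)\in R'$ with $\theta d(x,\pi(x))\le\zeta$, and put $g_x=u_x(e_{\pi(x)}-e_x)$. Then

$$L(g_x)\ge-2\zeta u_x,\qquad \|g_x\|^2=2u_x^2(1-Z_{x\pi(x)})\le2\zeta u_x^2.$$

For $x\in Y$ put $g_x=-u_xe_x$, so that $L(g_x)=0$ and $\|g_x\|^2=u_x^2$. It remains to show that $\sum_{x\in Y}u_x^2\le3\zeta f$.

The matrix $K=K^\tau$ has diagonal $c$, and $K_{xy}\le c\zeta Z_{xy}$ for $x\in Y$ and $y\in R'$. Expand its quadratic form at $u-z'=u_Y+(u_{S\setminus Y}-z')$ and drop nonnegative terms. By (4),

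$$\|u-z'\|^2\ge u_Y^\top Ku_Y-2u_Y^\top Kz'\ge c\sum_{x\in Y}u_x^2-2c\zeta\langle u,z\rangle.$$

Finally $\langle u,z\rangle\le\|u\|\|z\|\le f$. Comparing with (7) gives the required bound. □

## D PROOF OF THE EXCHANGE INEQUALITY

Let $\Gamma_b\ge0$ be the largest gain $\mathrm{Div}_\mu(S')-\mathrm{Div}_\mu(S)$ over $b$-neighbors $S'\subseteq S\cup T$. Put $\Phi=\mathrm{Div}_\mu(S)+\mathrm{Div}_\mu(T)$ and

$$E_\theta(a,a')=I_\theta(a,a')+2\Phi_\theta\cdot\mathbf 1[a<k/\Phi_\theta\le a'].$$

**Lemma 12** (One band). *Let $0<\alpha<2$, $0<\varepsilon<1$ and $a\ge1$. There are $a'>a$ and $b$, depending only on these parameters, such that*

$$\mathrm{Div}_\mu(T)-\mathrm{Div}_\mu(S)\le k\Gamma_b+16\varepsilon\Phi+\int E_\theta(a,a')\,\mu(d\theta)$$

*whenever the objects of $S\cup T$ have distinct locations.*

*Proof.* Take $B$, $a_1$ and the random partition from Proposition 5. Set

$$q=\lceil9B^2/\varepsilon^2\rceil,\qquad b=qB,\qquad M=\lceil q/\varepsilon\rceil,\qquad \zeta=\frac{\varepsilon}{qB},\qquad \kappa=\min\{\varepsilon,\kappa(\alpha,\zeta)\},$$

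and $a'=\max\{a_1,\ 9(M+1)/(\varepsilon\kappa^2)\}$. If $k\le b$, then $T$ is a $b$-neighbor of $S$ and there is nothing to prove. Assume $k>b$.

Apply Lemma 6 to $S$ and to $T$ with $\Lambda=k/a'$. The resulting reserves satisfy

$$|R_S|+M|R_T|\le\varepsilon k. \tag{8}$$

**A random exchange** Form a list of exactly $3k$ moves. It has one move for each cell and $M$ insertion moves for each object of $R_T$, and it is padded with empty moves. Choose a uniformly random set $\mathcal J$ of $q$ moves. Each move is chosen with probability $p=q/(3k)\ge1/k$, and each pair of distinct moves with a common probability $p'\le p$.

Let $X$ be the union of the chosen cells, and define

$$W=R_S\cup(S\setminus X)\cup(T\cap X)\cup\{y\in R_T:\text{an insertion move for }y\text{ is chosen}\}.$$

Then $W\subseteq S\cup T$ and $|W\setminus S|\le b$.

**Upper bound on the diversity of $W$** Assign to a cell $C$ the number $|C\cap T|-|C\cap(S\setminus R_S)|$. Assign $1$ to an insertion and $0$ to an empty move. Then $|W|-k$ is at most the sum of the chosen numbers.

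The numbers lie in $[-B,B]$, and their total is the left side of (8). Conditionally on the partition, the chosen sum therefore has mean in $[0,p\varepsilon k]$. Since we sample without replacement, its standard deviation is at most $B\sqrt q\le p\varepsilon k$. Thus $\mathbb E(|W|-k)_+\le2p\varepsilon k$.

If $|W|\le k$, adding objects of $S$ extends $W$ to a $b$-neighbor. If $|W|>k$, all its $k$-subsets are $b$-neighbors. By Lemma 2(ii) and (iii), in both cases

$$\mathrm{Div}_\mu(W)\le\Big(1+\frac{(|W|-k)_+}k\Big)\big(\mathrm{Div}_\mu(S)+\Gamma_b\big).$$

Subadditivity gives $\mathrm{Div}_\mu(S)+\Gamma_b\le\Phi$. Therefore

$$\mathbb E\,\mathrm{Div}_\mu(W)\le\mathrm{Div}_\mu(S)+\Gamma_b+2p\varepsilon\Phi. \tag{9}$$

**Lower bound at each scale** We claim that for every $\theta$,

$$\mathbb E\,F_\theta(W)\ge F_\theta(S)+p\big(F_\theta(T)-F_\theta(S)-14\varepsilon\Phi_\theta-E_\theta(a,a')\big). \tag{10}$$

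We attach a vector $\xi_j$ to each move, in such a way that $u+\sum_{j\in\mathcal J}\xi_j$ is always nonnegative and supported in $W$. By (2),

$$\mathbb E\,F_\theta(W)\ge F_\theta(S)+p\,\mathbb E\sum_jL(\xi_j)-\mathbb E\Big\|\sum_{j\in\mathcal J}\xi_j\Big\|^2. \tag{11}$$

*Case 1: $k/\Phi_\theta\le a'$.* Attach $\delta_C$ to the cell $C$ and zero to the other moves. The resulting weights are $v$ on $X$ and $u$ elsewhere. With $\Delta=14\varepsilon\Phi_\theta+E_\theta(a,a')$ we have

$$\mathbb E\sum_C\|\delta_C\|^2\le\|\delta\|^2+\Delta.$$

For $k/\Phi_\theta\le a$ this is Proposition 5. Otherwise it follows from $\sum_C\|\delta_C\|^2\le\|w\|^2\le2\Phi_\theta$. Consequently,

$$\mathbb E\Big\|\sum_{j\in\mathcal J}\xi_j\Big\|^2=(p-p')\,\mathbb E\sum_C\|\delta_C\|^2+p'\|\delta\|^2\le p\|\delta\|^2+p\Delta.$$

Since $L(\delta)-\|\delta\|^2=F_\theta(T)-F_\theta(S)$, inequality (11) gives (10).

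*Case 2: $k/\Phi_\theta>a'$.* Both $F_\theta(S)$ and $F_\theta(T)$ are less than $\Lambda$, so both reserves are accurate at this scale. Take the vectors $g_x$ of Lemma 7 for $R_S$, and let $z$ be optimal weights for $R_T$. Attach $\sum_{x\in C\cap S}g_x$ to the cell $C$, attach $z_ye_y/M$ to each insertion move for $y$, and attach zero to empty moves. The resulting weights are nonnegative, and they are supported in $W$ because $R_S\subseteq W$.

We have $L(z)=2\|z\|^2-2\langle z,u\rangle\ge\|z\|^2-\|u\|^2$. Hence

$$\sum_jL(\xi_j)\ge(1-\varepsilon)F_\theta(T)-(1+2\zeta)F_\theta(S).$$

Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E\Big\|\sum_{j\in\mathcal J}\xi_j\Big\|^2\le pq\,\mathbb E\sum_j\|\xi_j\|^2\le pq\Big(5B\zeta F_\theta(S)+\frac{F_\theta(T)}M\Big)\le5p\varepsilon\Phi_\theta.$$

The total error in (11) is at most $7p\varepsilon\Phi_\theta$, so (10) holds again.

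The law of $W$ does not depend on $\theta$. Integrate (10), compare with (9), and divide by $p$. □

*Proof of Theorem 8.* There are finitely many neighbors in $S\cup T$, and $\mathrm{Div}_\mu$ is continuous in the locations by dominated convergence. We may therefore assume that the locations are distinct. We may also assume $\mathrm{Div}_\mu(S)\le\mathrm{Div}_\mu(T)$, since otherwise $S'=S$ works.

Apply Lemma 12 a total of $\lceil1/\varepsilon\rceil$ times, starting from $a=1$ and using each output $a'$ as the next input. Let $b$ be the largest of the resulting exchange sizes. It depends only on $\alpha$ and $\varepsilon$.

The intervals $(a,a']$ are disjoint. So at each scale the terms $E_\theta(a,a')$ sum to at most $\|w\|^2+2\Phi_\theta\le4\Phi_\theta$. Averaging the inequalities gives

$$\mathrm{Div}_\mu(T)-\mathrm{Div}_\mu(S)\le k\Gamma_b+20\varepsilon\Phi\le k\Gamma_b+40\varepsilon\,\mathrm{Div}_\mu(T).$$

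Replacing $\varepsilon$ by $\varepsilon/40$ proves (3). □

*Proof of Corollary 9.* Start from any $k$-set. In each round, evaluate all $n^{O(b)}$ $b$-neighbors, including the current set, to accuracy $\varepsilon/k$. Move to one with the largest estimate.

Let $\mathrm{OPT}\ge1$ be the optimum and put $\Delta=(1-\varepsilon)\mathrm{OPT}-\mathrm{Div}_\mu(S)$. By (3), a round replaces $\Delta$ by at most $(1-1/k)\Delta+2\varepsilon/k$. After $\lceil k\log(1/\varepsilon)\rceil$ rounds we have $\Delta\le\varepsilon\,\mathrm{OPT}+2\varepsilon$. The current value is then at least $(1-4\varepsilon)\mathrm{OPT}$. Replace $\varepsilon$ by $\varepsilon/4$. □

## E PROOFS FOR $\alpha=2$

### E.1 Single replacements

*Proof of Proposition 10.* Match $S$ to $T$ by a bijection that fixes $S\cap T$. For a matched pair $(x,y)$, the vector $u-u_xe_x+\frac12v_ye_y$ is nonnegative and supported in $(S\setminus\{x\})\cup\{y\}$. By (2), this replacement gains at least

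$$v_y\big(1-(Zu)_y\big)-\tfrac14v_y^2-u_x^2$$

at scale $\theta$. Sum over the $k$ pairs, and use Lemma 2(i) together with $\langle u,v\rangle\le\|u\|^2+\frac14\|v\|^2$. The total is at least $\frac12F_\theta(T)-2F_\theta(S)$.

Integration gives $k\Gamma_1\ge2\big(\frac14\mathrm{Div}_\mu(T)-\mathrm{Div}_\mu(S)\big)$. The claim follows because $\Gamma_1\ge0$. □

### E.2 Subsets of the hypercube that are hard to cut

Lubotzky et al. (1988) construct, in polynomial time, connected $6$-regular graphs $H$ whose orders $h$ come within a constant factor of any prescribed size. Their girth is $\Omega(\log h)$, and their Laplacian spectral gap is at least $6-2\sqrt5>1$.

Let $E$ be the set of $3h$ edges of $H$, and fix a vertex $o$. For $c\in\mathbb F_2^E$, let $\partial c$ be its vector of degree parities. Let $G$ be the subgraph of the hypercube $\mathbb F_2^E$ induced on those $c$ for which $\partial c=e_o+e_i$ for some vertex $i$ of $H$. This vertex is unique, and we call it the *end* of $c$.

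The neighbors of $c$ are the vectors $c+e$ with $e$ an edge at its end, so $G$ is $6$-regular. The cycle space of $H$ has dimension $2h+1$, so $G$ has $g=h2^{2h+1}$ vertices. We write $|c|$ for Hamming weight.

**Lemma 13** (Growth and expansion).

*(a) There is an absolute constant $\rho>0$ such that $\sum_{c'\in G}\rho^{|c+c'|}\le1.1$ for every $c\in G$.*

*(b) For every $0<\eta<1$ there is $\gamma>0$ such that, for all large $h$, every set $U$ of at most $g^{1-\eta}$ vertices of $G$ has at least $\gamma|U|$ boundary edges.*

*Proof.* For (a), the edge set $c+c'$ is an edge-disjoint union of some cycles and a path, possibly empty, starting at the end of $c$. There are at most $6^\ell$ such paths of length $\ell$. There are at most $h6^\ell$ cycles of length $\ell$, and none shorter than the girth. Their number is therefore at most $C^\ell$ for an absolute constant $C$. The sum is at most

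$$\sum_{\ell\ge0}(6\rho)^\ell\cdot\exp\Big(\sum_{\ell\ge1}(C\rho)^\ell\Big),$$

which tends to $1$ as $\rho\to0$.

For (b), let $f_i:\mathbb F_2^E\to\{0,1\}$ be the indicator of the members of $U$ with end $i$. For $\sigma\in\mathbb F_2^E$ define a vector $\varphi_\sigma\in\mathbb R^h$ and a quadratic form $\mathcal E_\sigma$ by

$$\varphi_\sigma(i)=2^{-3h/2}\sum_c(-1)^{\sigma\cdot c}f_i(c),\qquad \mathcal E_\sigma(\varphi)=\sum_{e=ij\in E}\big(\varphi(i)-(-1)^{\sigma_e}\varphi(j)\big)^2.$$

The number of boundary edges of $U$ is $\sum_{e=ij}\sum_c(f_i(c)-f_j(c+e))^2$. By Parseval's identity it equals $\sum_\sigma\mathcal E_\sigma(\varphi_\sigma)$. We also have

$$\sum_\sigma\|\varphi_\sigma\|_2^2=|U|,\qquad \|\varphi_\sigma\|_2^2\le2^{-3h}|U|^2.$$

Let $\gamma\le1/8$. Call $\sigma$ *exceptional* if $\mathcal E_\sigma(\varphi)<2\gamma h$ for some $\varphi$ with $\|\varphi\|_2^2=h$. For such a $\varphi$, the spectral gap applied to $i\mapsto|\varphi(i)|$ gives $\sum_i(|\varphi(i)|-\bar\varphi)^2\le2\gamma h$, where $\bar\varphi$ is the mean of $|\varphi(i)|$. In particular $\bar\varphi^2\ge1-2\gamma$, so $\bar\varphi\ge3/4$. Hence at most $32\gamma h$ vertices have $|\varphi(i)|<1/2$, and they meet at most $192\gamma h$ edges.

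Compare $\sigma$ with the cut of $H$ defined by the signs of $\varphi$. Each other edge on which they differ contributes at least $1$ to $\mathcal E_\sigma(\varphi)$. So an exceptional $\sigma$ is within Hamming distance $194\gamma h$ of one of at most $2^h$ cuts.

For $\gamma$ small enough in terms of $\eta$, there are therefore at most $2^{h+\eta h}$ exceptional $\sigma$. For large $h$, their contribution to $\sum_\sigma\|\varphi_\sigma\|_2^2$ is at most

$$2^{\eta h-2h}|U|^2\le2h\,2^{\eta h}g^{-\eta}|U|\le2h\,2^{-\eta h}|U|\le|U|/2.$$

The remaining $\sigma$ account for at least $2\gamma\cdot|U|/2$ boundary edges. □

### E.3 A hard labeling problem

A *complete 2-CSP* has $m$ variables over an alphabet $\Sigma$, and one constraint, given as a set of allowed pairs, for every two variables. Its value is the largest fraction of constraints satisfied by one assignment. We use the following consequence of Dinur & Manurangsi (2018, Theorem 1): *under ETH, no polynomial-time algorithm distinguishes complete 2-CSPs of value $1$ from those of value less than $m^{-1/2}$.*

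Instances with bounded $m$ can be solved by enumeration, so we assume that $m$ is large. We also assume that each constraint allows some pair.

Choose $h=\Theta(\log m)$ with $m\le g\le m^{C_0}$, where $C_0\ge1$ is an absolute constant. Take $\gamma$ from Lemma 13(b) for $\eta=1/(8C_0)$. Fix a map $\psi$ from the vertices of $G$ onto the variables, with fibers of size at most $2g/m$.

A *site* is a vertex $(c,c')$ of the Cartesian product $G\,\square\,G$, which is $12$-regular. There are $k=g^2$ sites. The *labels* of a site are the pairs in $\Sigma^2$ allowed for the variables $(\psi(c),\psi(c'))$. If these variables coincide, all pairs are labels.

An edge within a row, where $c$ is fixed, is *violated* if the first entries of its two labels differ. An edge within a column is violated if the second entries differ.

**Lemma 14** (Gap). *If the CSP has value $1$, some labeling of the sites violates no edge. If it has value less than $m^{-1/2}$, every labeling violates at least $\gamma k/8$ edges.*

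*Proof.* A satisfying assignment directly gives a labeling with no violations.

Conversely, suppose a labeling violates fewer than $\gamma k/8$ edges. Split each row into classes by first entry, and each column by second entry. Call a class *large* if it has more than $g^{1-\eta}$ sites. Each row or column has at most $g^\eta$ large classes.

Within its row or column, every boundary edge of a class is violated, and each violated edge bounds two classes. By Lemma 13(b), at most $k/4$ sites lie in a class that is not large. At most $2k/m\le k/4$ sites have $\psi(c)=\psi(c')$. Call the remaining sites *good*. There are at least $k/2$ of them.

Assign the variables independently as follows. A variable picks a uniform vertex in its fiber, then picks the row or the column of that vertex by a fair coin. It picks a uniform large class there and takes the entry defining that class. If there is no large class, it takes an arbitrary value.

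Fix a good site $(c,c')$. With probability at least $(m/4g)^2g^{-2\eta}$, the variable $\psi(c)$ picks the row class of this site and $\psi(c')$ picks its column class. Their constraint is then satisfied. These events are disjoint for different sites over the same ordered pair of variables.

Summing over good sites, the expected fraction of satisfied constraints is at least $g^{-2\eta}/32\ge m^{-1/4}/32$. For large $m$ this exceeds $m^{-1/2}$. □

### E.4 From labelings to diversity

*Proof of Theorem 11.*

**Constants** Fix a compact interval $I\subset(0,\infty)$ with $\mu(I)>0$. Choose a positive integer $\beta$ with $e^{-\theta\beta}\le\rho$ on $I$, where $\rho$ comes from Lemma 13(a). By dominated convergence we can choose $\lambda>0$, the reciprocal of an integer, with

$$\int\min\{1,\ 4(e^{12\theta\lambda}-1)\}\,\mu(d\theta)\le\mu(I)/2. \tag{12}$$

**The pool** Create one object for each site and each of its labels. Let $M$ be the least power of two greater than $|\Sigma|$. Encode the symbols of $\Sigma$ by distinct nonzero Hadamard codewords of length $M$. These have weight $M/2$ and pairwise distance $M/2$.

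The binary vector of an object has two parts. The first is its site $(c,c')$, with each bit repeated $\beta M/(2\lambda)$ times. The second has a block of length $M$ for each edge of $G\,\square\,G$. Objects at one designated endpoint of the edge write there the codeword of the entry that the edge compares. Objects at the other endpoint write the complement of their codeword. All other objects write zeros.

Let $d$ be Hamming distance multiplied by $2\lambda/M$. The construction takes polynomial time. Two objects at the same site are at distance at most $12\lambda$. Objects $x,y$ at different sites $s,s'$ satisfy

$$d(x,y)=\beta\,|s+s'|+24\lambda-\lambda\cdot\mathbf 1[ss'\text{ is an edge violated by their labels}]. \tag{13}$$

Call a set of objects *simple* if it has at most one object per site. The simple $k$-sets are exactly the labelings. For $\theta\in I$, Lemma 13(a) bounds the off-diagonal row sums of $Z$ on a simple set by $1.1^2-1<1/4$. By Lemma 2(i), all its optimal weights then lie in $[3/4,1]$.

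**Every $k$-set can be turned into a labeling without loss** Suppose a set with optimal weights $u$ contains two objects $x,x'$ at one site. Deleting $x$ loses at most $1$ at each scale, by subadditivity, and loses nothing if $u_x=0$.

If $u_x>0$, the triangle inequality for Hamming distance gives $(Zu)_{x'}\le e^{12\theta\lambda}$. By (2), moving the weight of $x$ to $x'$ then loses at most $4(e^{12\theta\lambda}-1)$. So by (12), the deletion lowers $\mathrm{Div}_\mu$ by at most $\mu(I)/2$.

Delete objects in this way until the set is simple. Then add an arbitrary object at each empty site, one at a time. For $\theta\in I$, giving the new object weight $3/4$ gains at least $9/16$, and at other scales nothing is lost. The numbers of additions and deletions are equal, so $\mathrm{Div}_\mu$ has not decreased.

**Violations cost diversity** Let $d^*$ be the dissimilarity on the sites given by (13) without its last term. It is an $\ell_1$ distance. Let $\mathrm{Div}^*\le k$ be its diversity, which is the value of any labeling with no violations.

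Every labeling has distances at most $d^*$, so its score is at most that of $d^*$ at each scale. For $\theta\in I$, evaluate its optimal weights under $d^*$. Each violated edge raises $Q$ by at least

$$c_1=\min_{\theta\in I}\big(e^{-\theta(\beta+23\lambda)}-e^{-\theta(\beta+24\lambda)}\big)>0,$$

because $2(3/4)^2\ge1$. Put $\varepsilon_0=c_1\gamma\,\mu(I)/16$. A labeling with at least $\gamma k/8$ violations then has diversity at most $\mathrm{Div}^*-2\varepsilon_0k$.

**The reduction** Run a $(1-\varepsilon_0)$-approximation algorithm on the pool, turn its output into a labeling, and count the violations. If the CSP has value $1$, this labeling has diversity at least $\mathrm{Div}^*-\varepsilon_0k$, so it has fewer than $\gamma k/8$ violations. If the CSP has value less than $m^{-1/2}$, Lemma 14 says that no such labeling exists. The two cases are thus distinguished in polynomial time, contradicting ETH. □
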